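\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}

\title{How inefficient is the best Tiebout equilibrium?\\
Free mobility under equal shares\\ and the median rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuum of agents with Euclidean distance costs in $\R^k$. They move freely between communities, each of which shares a fixed cost equally and places its public good at the geometric median of its members. If the population density is smooth, positive and non-constant on some ball, and has a finite second moment, then even the best equilibrium stays inefficient as the fixed cost vanishes and communities multiply. For a normal population on the line the ratio of its cost to the optimum tends to infinity. For compactly supported populations of unevenness at most $L$ (roughly, the ratio of highest to lowest density), the worst limiting ratio is of exact order $(\ln L)^{1/(k+1)}$ for large $L$. At every fixed cost such a population has an equilibrium on which no coalition can improve by a factor above $3+\ln L$, and this order is sharp in every dimension.
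\end{abstract}

\section{Introduction}

Tiebout (1956) suggested that local public goods will be supplied efficiently if there are many communities and people may choose among them. Savvateev, Sorokin and Weber (2018), henceforth SSW, show that free-mobility equilibria exist with multidimensional preferences and any number of active communities. This abundance complicates the welfare question. Some equilibria have far too many communities and others far too few, and SSW leave the size of the welfare effects of mobility to empirical work.

There remains a weak form of Tiebout's claim that theory can decide. Let a benevolent designer select both the number of communities and the equilibrium. \emph{Is the best equilibrium nearly efficient once the economy is large?}

We answer this question for the benchmark costs of SSW, distance plus an equal share of a fixed cost. Each community chooses the program that minimizes the total cost of its own members, which on the line is majority voting. The setting is favorable to Tiebout. There are no spillovers or peer effects, and a planner would choose programs by the same rule.

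The answer is nevertheless negative for every smooth non-uniform population with a finite second moment, in every dimension. Moreover, no constant bounds the loss over all populations. We find its worst-case order of magnitude in large economies. We also find how close free-mobility equilibria can come to the core, which measures the gap between the cooperative and non-cooperative approaches stressed by SSW.

\subsection*{Literature Review}

Bewley (1981) gave examples of inefficient Tiebout equilibria. Flatters, Henderson and Mieszkowski (1974) showed that unequal head taxes misallocate people between regions. These results concern a given number of communities and do not say whether the loss survives as that number grows. In the other direction, Wooders (1980) proved near optimality in replica economies with finitely many types.

The model with equal shares and median programs is that of Alesina and Spolaore (1997), who take a uniform population on an interval. Bogomolnaia et al.\ (2008) study it for finite populations. Existence with endogenous programs is treated by Musatov, Savvateev and Weber (2016) on the line, and by Marakulin (2019) for barycenters in higher dimension. Dr\`eze et al.\ (2008) show that for a uniform population on the plane the core is empty, although a very small subsidy restores it. Our results show that uniform populations are a poor guide to welfare.

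The closest quantitative work concerns the price of stability, the ratio of the best equilibrium cost to the optimum. Anshelevich et al.\ (2008) bound it in cost-sharing games by a harmonic sum over the players, which gives nothing for a continuum. Hansen and Telelis (2008) obtain the constant $2.36$ for finitely many agents in a metric space when facility sites are \emph{fixed}. We show that there is no such constant in our model, where the site follows the members.

We borrow several tools. The optimum is evaluated by quantization theory (Graf and Luschgy, 2000). Good equilibria come from a version of Rosenthal's (1973) potential, which we truncate by a guarantee that is never used in equilibrium, in the spirit of Dybvig and Spatt (1983). The lower bounds rest on an identity of the type introduced by Pohozaev (1965).

\subsection*{Model Description and Results Preview}

A small example shows the mechanism. Let the density be $x^{-2}$ on $[1,T]$, let $g$ be the fixed cost, and let $u(x)$ be the cost of agent $x$ in an equilibrium whose communities are intervals. A community $[a,b]$ has mass $1/a-1/b$, so its tax is $p=g/(1/a-1/b)$. Its median $z$ satisfies $(z-a)/a=(b-z)/b$. Since $u(a)=z-a+p$ and $u(b)=b-z+p$, we get
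\begin{equation}\label{toy}
\frac{u(a)}{a}-\frac{u(b)}{b}=g .
\end{equation}
Border agents are indifferent, so these equations telescope. With $n$ communities, $ng<u(1)$: total public spending is bounded by the cost of the agent at $1$, however large $T$ is. For small $g$ a planner would spend about $\frac12\sqrt g\ln T$, and that agent would bear about $\frac32\sqrt g$. So for large $T$ no equilibrium resembles the optimum.

Section 2 sets up the model and constructs an equilibrium with a welfare guarantee (Theorem~\ref{exist}). Section 3 contains the main results, on economies with many communities (Theorems~\ref{fail}--\ref{rate}). Section 4 shows that the guarantee is of the right order when the fixed cost is arbitrary (Theorems~\ref{core} and~\ref{stable}). All proofs are in the Appendix.

\section{Basic model}

A \emph{population} is a finite nonzero measure $\mu$ on $\R^k$, $k\ge1$, with a density $f$ and a finite second moment. Its support is $X$. Every community pays a fixed cost $g>0$. We write $|\cdot|$ for the Euclidean norm, $B(y,t)$ for a closed ball, and
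$$D(S,z)=\int_S|x-z|\,d\mu .$$

A \emph{configuration} is a measurable partition into finitely many communities $S_1,\dots,S_n$ of sizes $m_i=\mu(S_i)>0$, together with programs $z_i\in\R^k$. The number $n$ is not prescribed. The tax in community $i$ is $p_i=g/m_i$, and an agent $x\in S_i$ bears the cost $u(x)=|x-z_i|+p_i$. The total cost is
$$C=\int u\,d\mu=\sum_i D(S_i,z_i)+ng .$$
Let $W(g)$ be the infimum of $C$ over all configurations.

\begin{definition}
A configuration is an \emph{equilibrium} if it satisfies
\begin{itemize}
\item \emph{free mobility}: $u(x)=\min_j(|x-z_j|+p_j)$ for $\mu$-almost every $x$;
\item \emph{the median rule}: $z_i$ minimizes $D(S_i,\cdot)$ for every $i$.
\end{itemize}
We denote by $R(g)$ the infimum of $C/W(g)$ over all equilibria.
\end{definition}

A single community at its median is an equilibrium, so $1\le R(g)<\infty$. We use two refinements. The first is the strong stability of SSW, and the second measures resistance to secession with side payments.

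\begin{definition}
An equilibrium is \emph{strongly stable} if no group of sufficiently small positive measure can move from one community to another so that all its members gain, with taxes recomputed and programs held fixed. It is in the \emph{$\alpha$-core} if $\int_Su\,d\mu\le\alpha\,(g+D(S,z))$ for all measurable $S$ and all $z$.
\end{definition}

An equilibrium in the $\alpha$-core costs at most $\alpha W(g)$, as one sees by summing over the communities of any configuration. Finally, the \emph{unevenness} of a population is
$$\Lambda=\sup\left\{\frac{\mu(B(z,t))}{\mu(B(y,t))}:\ z\in\R^k,\ y\in X,\ t>0\right\}.$$
If $X$ is a ball of radius $\rho$ and $y\in X$, then $B(y,t)\cap X$ contains a ball of radius $\min(t/2,\rho)$. In that case
\begin{equation}\label{uneven}
\Lambda\le 2^k\,\sup\nolimits_X f/\inf\nolimits_X f .
\end{equation}

\begin{theorem}\label{exist}
Let $X$ be compact and $\Lambda<\infty$. For every $g>0$ there is an equilibrium such that
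\begin{equation}\label{guarantee}
\int_Su\,d\mu\le 2D(S,z)+(3+\ln\Lambda)\,g\qquad\text{for all }S\text{ and }z.
\end{equation}
In particular it is in the $(3+\ln\Lambda)$-core, and $R(g)\le3+\ln\Lambda$. If $X$ is convex and $f$ is continuous on $X$, this equilibrium is strongly stable.
\end{theorem}

The idea is to promise every agent a fallback option at a common price $P$, and to minimize the resulting potential. If $P$ is high enough for the sparsest region, nobody takes the option. Because $P$ does not depend on location, it does not distort the choice of programs. But it is then too high for dense regions, and this acts as if the fixed cost were multiplied by $\ln\Lambda$. The next two sections show that this effect is real.

\section{Many communities}

We now let $g\to0$. By a change of units this is the same as keeping the technology fixed and enlarging the territory, with density $f(x/s)$ and $s\to\infty$. In that reading the optimal cost per person tends to a positive constant, so a ratio $R(g)$ that stays above one is a loss per person that does not vanish.

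For a uniform population on an interval, the optimal configuration consists of equal intervals and is an equilibrium. Thus $R(g)=1$ for all $g$. Any smooth variation of the density destroys this, even in the limit.

\begin{theorem}\label{fail}
Let $k\ge1$. If $f$ is continuously differentiable, positive and non-constant on some open ball, then
$$\liminf_{g\to0}R(g)>1 .$$
\end{theorem}

One might expect the opposite. Neighboring communities face almost the same density, so they can have almost the same tax, and the distortion at each border is small. The trouble is that the median rule passes each distortion on to the next border. We show that in any equilibrium the marginal gain from shifting communities across a region is determined by the variation of taxes across the \emph{whole} region. Near efficiency therefore requires local average taxes to be equal. But efficiency also requires them to be proportional to $f^{-1/(k+1)}$.

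On the line, a thinning tail is enough to make the loss unbounded.

\begin{theorem}\label{line}
Let $k=1$. Suppose that $f$ is continuously differentiable, positive and monotone on some open interval, bounded or not, and tends to zero at one of its ends. Then $R(g)\to\infty$ as $g\to0$.
\end{theorem}

This covers the normal, logistic, exponential and triangular distributions. The next theorem determines the worst case in every dimension, up to an absolute constant.

\begin{theorem}\label{rate}
Let $k\ge1$ and $\ln L\ge36(k+1)$. Every compactly supported population with $\Lambda\le L$ satisfies
$$\limsup_{g\to0}R(g)\le2\,(\ln L)^{1/(k+1)} .$$
There is a positive, continuous, radially non-increasing density on a ball, with $\Lambda\le L$, for which
$$\liminf_{g\to0}R(g)\ge\tfrac1{50}\,(\ln L)^{1/(k+1)} .$$
\end{theorem}

The bad population is a single city whose density falls off like $|x|^{-(k+1)}$. The lower bounds in this section apply to all equilibria, stable or not, whatever the number and shapes of their communities.

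\section{Efficiency and Stability}

When $g$ is arbitrary, the full logarithm in Theorem~\ref{exist} is needed. For secession this is so in every dimension, even without side payments.

\begin{theorem}\label{core}
For every $k\ge1$ there is $c_k>0$ with the following property. For all large $L$ there are a positive continuous density on a ball, with $\Lambda\le L$, and a fixed cost $g$, such that in every equilibrium some group can divide the cost of each of its members by at least $c_k\ln L$. It does so by founding a community with equal shares and a median program.
\end{theorem}

Together with Theorem~\ref{exist}, this shows that the best core approximation that equilibria can guarantee is of exact order $\ln L$ in each fixed dimension. On the line, the same order appears in total cost if we insist on stability.

\begin{theorem}\label{stable}
There is $c>0$ with the following property. For all large $L$ there are a positive continuous density on an interval, with $\Lambda\le L$, and a fixed cost $g$, such that every strongly stable equilibrium has $C\ge c\,W(g)\ln L$.
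\end{theorem}

In both examples a long sparse periphery forces costs up at its inner edge, as in~\eqref{toy}. Tight clusters of agents placed there could serve themselves cheaply, but in equilibrium they do not all get to do so. In the second example the effect spreads along a long chain of clusters.

\section{Discussion}

The model combines free mobility, local finance and the median rule, and the unbounded loss needs all three. An optimal configuration already uses median programs, so it can be maintained if borders are closed. It also assigns everyone to the nearest program, so it survives free mobility if the fixed costs are covered by one national head tax. Finally, the loss is bounded if communities can commit to their programs. We record this continuum analogue of the result of Hansen and Telelis (2008) for comparison.

\begin{remark}\label{commit}
For every population and every configuration of cost $C$, some configuration that uses a subset of the same programs satisfies free mobility and costs at most $3C$.
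\end{remark}

Our results have limits. The losses grow slowly, and Theorem~\ref{fail} gives no numerical estimate for a particular population. We do not decide whether $R(g)\to1$ for uniform populations when $k\ge2$. Nor do we know whether Theorem~\ref{stable} holds without stability or in higher dimension.

\section*{Appendix}

For $x\in S_i$ we write $z(x)=z_i$, $p(x)=p_i$, $d(x)=|x-z_i|$ and $e(x)=(x-z_i)/d(x)$, often dropping the argument. In an equilibrium, $u$ denotes the $1$-Lipschitz function $\min_j(|x-z_j|+p_j)$ on all of $\R^k$. Thus $u=d+p$ outside a $\mu$-null set, which we ignore. The area of the unit sphere is $\sigma_k$, with $\sigma_1=2$.

The first lemma is quoted from Graf and Luschgy (2000, Theorems 6.2 and 7.5). It goes back to Zador, Bucklew and Wise.

\begin{lemma}\label{zador}
For a population let $V_n=\inf_{\#Z\le n}\int\operatorname{dist}(x,Z)\,d\mu$ and $I=\int f^{k/(k+1)}dx$. Then $I<\infty$ and $n^{1/k}V_n\to Q_kI^{(k+1)/k}$, where $Q_k>0$ depends only on $k$. If sets $Z_n$ of at most $n$ points satisfy $\int\operatorname{dist}(x,Z_n)\,d\mu\sim V_n$ along a sequence $n\to\infty$, then $n^{-1}\sum_{z\in Z_n}\delta_z$ converges weakly to the probability measure with density $f^{k/(k+1)}/I$.
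\end{lemma}

Since $W(g)=\min_n(V_n+ng)$, it follows that for a constant $K_k>0$
\begin{equation}\label{opt}
W(g)\sim K_k\,g^{1/(k+1)}\int f^{k/(k+1)}dx\qquad(g\to0).
\end{equation}

\begin{lemma}\label{balance}
\emph{(a)} In an equilibrium $\nabla u=e$ holds $\mu$-almost everywhere, and for every continuous vector field $\xi$ with compact support
\begin{equation}\label{bal}
\int\xi\cdot\nabla u\,d\mu=\int\big(\xi(x)-\xi(z(x))\big)\cdot e\,d\mu .
\end{equation}
If $f\xi$ is Lipschitz, the left side equals $-\int u\dv(f\xi)\,dx$.

\emph{(b)} For a fixed population, along any sequence of equilibria with $C\to0$ we have $u\to0$ uniformly on compact subsets of $X$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{balance}]
The function $u$ is differentiable almost everywhere, and on $S_i$ it touches $|\cdot-z_i|+p_i$ from below. Hence $\nabla u=e$. As $\mu$ has no atoms, $D(S_i,\cdot)$ is differentiable, and the median rule gives $\int_{S_i}e\,d\mu=0$. So $\int\xi(z(x))\cdot e\,d\mu=0$, which proves~\eqref{bal}. The last assertion of (a) is integration by parts.

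For (b), $u(y)\ge2t$ implies $C\ge t\mu(B(y,t))$. For fixed $t>0$ this is bounded away from zero as $y$ ranges over a compact subset of $X$.
\end{proof}

\begin{lemma}\label{cells}
Let $k=1$. In an equilibrium the sets $I_i=\{x:u(x)=|x-z_i|+p_i\}$ are intervals, called \emph{cells}, that cover the line. Two cells have disjoint interiors unless their programs and taxes coincide. The program $z_i$ splits the mass of $I_i$ in half, and $p_i\ge g/\mu(I_i)$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{cells}]
If $x\in I_i$, the Lipschitz property puts the whole segment from $x$ to $z_i$ in $I_i$. Half of $S_i$ lies on each side of $z_i$. So $I_i$ is an interval, $z_i$ is a local minimum of $u$ in its interior, and $p_i=u(z_i)$.

Suppose two cells with different programs overlap in an interval. Their slopes agree there, so both programs lie on the same side of the overlap. The nearer program then lies inside an interval on which $u$ is strictly monotone, which is impossible. Thus each cell is, up to a null set, the union of the communities with its program. The remaining assertions follow.
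\end{proof}

\begin{proof}[\bf Proof of theorem \ref{exist}]
Let $r$ be the infimum of $(g+D(S,z))/\mu(S)$ over all $z$ and all $S$ of positive measure. Then $r\ge g/\mu(X)>0$. Put $P=4\Lambda r$ and fix an integer $N>P\mu(X)/g$. For $z_i\in\R^k$ and $q_i\in(0,P]$, $i=1,\dots,N$, define
$$G=\int\min\Big\{P,\ \min_i(|x-z_i|+q_i)\Big\}\,d\mu+g\sum_i\ln\frac P{q_i}.$$
Projecting the $z_i$ onto the convex hull of $X$ does not increase $G$, and $G\to\infty$ if some $q_i\to0$. So $G$ has a minimizer with all $z_i$ in that hull. Fix one and call its integrand $u$. This function is $1$-Lipschitz. Call a label $i$ \emph{active} if $q_i<P$.

Let $S_0=\{u=P\}$. Assign every other agent to a label attaining the minimum, in any measurable way, and let $S_i$ be the resulting sets, of masses $m_i$. For all $(z',q')$,
$$G(z',q')\le P\mu(S_0)+\sum_i\Big(D(S_i,z_i')+q_i'm_i+g\ln\frac P{q_i'}\Big),$$
with equality at the minimizer. So the minimizer also minimizes the right side. For an active label this means that $q_im_i=g$ and that $z_i$ is a median of $S_i$.

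Two consequences follow. First, $m_i=g/q_i$ however ties are broken, so the agents outside $S_0$ with two best labels form a null set. Second, active labels have $m_i>g/P$, so some label is inactive. Replace an inactive label by an arbitrary pair $(z,q)$. The new integrand is at most $u$ and at most $|x-z|+q$. Minimality therefore gives
\begin{equation}\label{entry}
\int_Su\,d\mu\le D(S,z)+q\mu(S)+g\ln\frac Pq\qquad\text{for all }S,\ z\text{ and }q\in(0,P].
\end{equation}

\begin{claim}\label{slack}
$u<P$ on $X$.
\end{claim}

\begin{proof}[Proof of claim \ref{slack}]
Suppose that $u(y)=P$ with $y\in X$. Choose $(S,z)$ with $g+D(S,z)\le\frac43r\mu(S)$. Let $S'$ be a ball around $y$ of mass $m=\mu(S)/\Lambda$, and put $D=D(S',y)$. Then
$$D=\int_0^\infty\big(m-\mu(B(y,t))\big)_+dt\le\frac1\Lambda\int_0^\infty\big(\mu(S)-\mu(B(z,t))\big)_+dt\le\frac{D(S,z)}\Lambda .$$
Since $\Lambda\ge1$, this gives $g+D\le Pm/3$. With $s=Pm/g$ we have $s\ge3$ and $D\le g(s/3-1)$.

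Apply~\eqref{entry} to $(S',y)$ with $q=g/m$, and use $u(x)\ge P-|x-y|$. We get $gs-D\le D+g+g\ln s$, and hence $s/3+1\le\ln s$. This is false, because $\ln s\le s/3+\ln3-1$.
\end{proof}

Thus $S_0$ is null, and the active labels form an equilibrium with taxes $q_i$ and cost function $u$. Given any $(S,z)$, put $D=D(S,z)$ and $q=rg/(g+D)$. Then $q\mu(S)\le g$ and $P/q=4\Lambda(1+D/g)$. So~\eqref{entry} gives
$$\int_Su\,d\mu\le D+g+g\ln(4\Lambda)+g\ln(1+D/g)\le2D+(3+\ln\Lambda)g .$$

It remains to prove strong stability when $X$ is convex and $f$ is continuous on $X$. From now on all labels are active, and we may assume there are at least two. Fix $j$ and put
$$\gamma(x)=|x-z_j|+q_j-\min_{i\ne j}(|x-z_i|+q_i).$$

\begin{claim}\label{smooth}
There is $w\ge0$ such that $\mu\{\gamma\le t\}=m_j+wt+o(t)$ as $t\downarrow0$.
\end{claim}

\begin{proof}[Proof of claim \ref{smooth}]
Ties are null, so the value at $t=0$ is $m_j$. Put $v_i=z_i-z_j$ for $i\ne j$. We have $|q_i-q_j|<|v_i|$, since otherwise all members of one of the two communities would be tied. For small $t$ let $c_i=q_i-q_j+t$. On the ray from $z_j$ in the unit direction $\omega$, the set $\{\gamma\le t\}$ is the segment from $z_j$ of length $\min_{i\neq j}\rho_i\in(0,\infty]$, where
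$$\frac1{\rho_i}=\frac{2(\omega\cdot v_i-c_i)_+}{|v_i|^2-c_i^2}.$$
The ray also meets $X$ in a segment from $z_j$, of length $\rho_X(\omega)\le\operatorname{diam}X$. The minimum of $\rho_X$ and the $\rho_i$ is Lipschitz in $t$, uniformly in $\omega$, and has a right derivative at $0$. Integrate $f$ in polar coordinates and apply dominated convergence.
\end{proof}

Fix $\lambda\in(0,1)$. Lower $q_j$ by $(1-\lambda)t$ and raise every other $q_i$ by $\lambda t$. For small $t>0$ the change in $G$ is
$$\lambda t\mu(X)-\int_0^t\mu\{\gamma\le s\}\,ds-g\ln\Big(1-\frac{(1-\lambda)t}{q_j}\Big)-g\sum_{i\ne j}\ln\Big(1+\frac{\lambda t}{q_i}\Big),$$
and it is nonnegative. The terms of order $t$ cancel. Those of order $t^2$ give
$$w\le\frac{g(1-\lambda)^2}{q_j^2}+\lambda^2\sum_{i\ne j}\frac g{q_i^2}.$$
Taking $\lambda$ small, we obtain $w<g/q_j^2=m_j^2/g$.

A group of mass $\delta$ that enters community $j$ lowers its tax by at most $g\delta/m_j^2$. By claim~\ref{smooth}, the outsiders who would gain from joining at that tax have mass at most $(wg/m_j^2+o(1))\delta$. This is less than $\delta$ for small $\delta$.
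\end{proof}

\begin{proof}[\bf Proof of theorem \ref{fail}]
Let $U$ be the ball in the statement and put $\varepsilon=g^{1/(k+1)}$. Suppose that along a sequence $g\to0$ there are equilibria with $C=(1+o(1))W(g)$. Write $C=D+ng$. By~\eqref{opt}, $D=O(\varepsilon)$ and $C-W(g)=o(\varepsilon)$.

\begin{claim}\label{taxes}
There is $\kappa>0$ such that, for every continuous $\psi$ with compact support in $U$,
$$\varepsilon^{-1}\int p\,\psi\,dx\to\kappa\int f^{-1/(k+1)}\psi\,dx .$$
\end{claim}

\begin{proof}[Proof of claim \ref{taxes}]
We have $W(g)\le V_n+ng\le C\to0$, so $n\to\infty$. Put $y=ng/\varepsilon$ and $A=Q_kI^{(k+1)/k}$. By lemma~\ref{zador}, $(V_n+ng)/\varepsilon=(1+o(1))Ay^{-1/k}+y$. Hence $y$ converges to the unique minimizer $y^*>0$ of $Ay^{-1/k}+y$.

Also $0\le D-V_n\le C-W(g)=o(V_n)$. So the second part of lemma~\ref{zador} applies to the set of programs. In particular all but $o(n)$ programs are distinct. With $\varphi=\psi/f$ on $U$, $\varphi=0$ elsewhere, and $\kappa=y^*/I$, we obtain
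\begin{equation}\label{points}
\varepsilon^{-1}g\sum_i\varphi(z_i)\to\kappa\int\varphi f^{k/(k+1)}dx .
\end{equation}

Take $\delta>0$ so small that the closed $\delta$-neighborhood of $\operatorname{supp}\varphi$ lies in $U$. By lemma~\ref{balance}(b), eventually $u<\delta$ on this neighborhood. If $x\in\operatorname{supp}\varphi$, then $d(x)<\delta$. The same holds if $z(x)\in\operatorname{supp}\varphi$. Indeed, otherwise the point $x'$ of the segment $[z(x),x]$ at distance $\delta$ from $z(x)$ would have $u(x')\ge u(x)-|x-x'|\ge\delta$.

As $\delta$ is arbitrary, $\varphi(x)-\varphi(z(x))\to0$ uniformly. Therefore
$$\int p\,\psi\,dx=\int p\,\varphi\,d\mu=g\sum_i\varphi(z_i)+o(ng),$$
and~\eqref{points} finishes the proof.
\end{proof}

Since $f$ is not constant on $U$, there is a smooth field $\zeta$ with compact support in $U$ and $\int f^{-1/(k+1)}\dv\zeta\,dx=1$. Let $\xi=\zeta/f$, extended by zero, and $T_t(x)=x+t\xi(x)$. For small $t>0$ this is a $C^1$ diffeomorphism. Consider the configuration with communities $T_t(S_i)$ and programs $T_t(z_i)$. Its distance cost is
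$$D_t=\int|T_t(x)-T_t(z(x))|\ f(T_t(x))\det\nabla T_t(x)\,dx .$$
Because $\xi$ is Lipschitz, and $f$ is $C^1$ and bounded away from zero near $\operatorname{supp}\xi$,
\begin{align*}
|T_t(x)-T_t(z)|&=d+t\,(\xi(x)-\xi(z))\cdot e+O(t^2)\,d,\\
f(T_t(x))\det\nabla T_t(x)&=f+t\dv\zeta+o(t)\,f .
\end{align*}
The errors are uniform in $x$ and do not depend on the equilibrium. Multiplying and using lemma~\ref{balance}(a), we find
$$D_t=D+t\int(d-u)\dv\zeta\,dx+o(t)D=D-t\int p\dv\zeta\,dx+o(t)D .$$
By claim~\ref{taxes} the last integral is asymptotic to $\kappa\varepsilon$. Since $D=O(\varepsilon)$, we can fix $t>0$ such that $D_t\le D-t\kappa\varepsilon/2$ for all small $g$ in the sequence. Then $W(g)\le C-t\kappa\varepsilon/2$, which contradicts $C-W(g)=o(\varepsilon)$.
\end{proof}

\begin{proof}[\bf Proof of theorem \ref{line}]
By symmetry assume that $f$ is non-decreasing on the interval and tends to zero at its left end. If the theorem fails, then by~\eqref{opt} there are $K$ and equilibria with $C\le K\sqrt g$ along a sequence $g\to0$. Fix $x_1<x_2<x_3$ in the interval. By lemma~\ref{balance}(b), $u\to0$ uniformly on a neighborhood of $[x_1,x_3]$. So the lengths of the cells that meet $[x_1,x_3]$ tend to zero uniformly.

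Put $s=\sqrt f$ and $Y=us$. Let $[a,b]\subset[x_1,x_3]$ be a cell with length $\ell$, program $z$ and tax $p$. Taylor expansion at $z$ gives, uniformly over such cells,
$$\int_a^zf=(z-a)s(a)s(z)+o(\ell^2),\qquad\int_z^bf=(b-z)s(b)s(z)+o(\ell^2).$$
The two integrals are equal by lemma~\ref{cells}. Since $u(a)=z-a+p$ and $u(b)=b-z+p$, it follows that
\begin{equation}\label{step}
Y(b)-Y(a)=p\,(s(b)-s(a))+o(\ell^2).
\end{equation}
The distance cost of the cell is at least $f(x_1)\ell^2/4$. So $\sum\ell^2=O(\sqrt g)$, and the errors in~\eqref{step} sum in absolute value to $o(\sqrt g)$.

The mean of $u$ over a cell, with respect to length, is at least $\frac12\min(u(a),u(b))$. The cells inside $[x_2,x_3]$ eventually cover half of that interval. Hence one of their endpoints $b^*$ satisfies
$$Y(b^*)\le K'\sqrt g,\qquad K'=\frac{4Ks(x_3)}{f(x_2)(x_3-x_2)} .$$
Note that $K'$ does not depend on $x_1$. The main term of~\eqref{step} is nonnegative, so $Y=O(\sqrt g)$ at all endpoints in $[x_1,b^*]$.

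Now multiply~\eqref{step} by $Y(a)+Y(b)$. This factor is at least $\ell s(a)$, and $p\ge g/(\ell s(b)^2)$. For cells in $[x_1,b^*]$ we get
$$Y(b)^2-Y(a)^2\ge g\,\frac{s(a)(s(b)-s(a))}{s(b)^2}-o(\ell^2\sqrt g)=(1-o(1))\,g\ln\frac{s(b)}{s(a)}-o(\ell^2\sqrt g).$$
Sum over these cells, divide by $g$ and pass to the limit. The result is $K'^2\ge\ln(s(x_2)/s(x_1))$. This is false when $x_1$ is close enough to the left end of the interval.
\end{proof}

\begin{proof}[\bf Proof of theorem \ref{rate}]
Sum~\eqref{guarantee} over the communities of an arbitrary configuration. Since $3+\ln\Lambda\le2\ln L$, the equilibrium of theorem~\ref{exist} costs at most $2W(g\ln L)$. The upper bound now follows from~\eqref{opt}.

For the lower bound put $J=\ln L/(4(k+1))\ge9$ and $\langle x\rangle=\max(1,|x|)$. Let
$$f(x)=\langle x\rangle^{-(k+1)}\quad\text{on }X=B(0,e^{3J}).$$
By~\eqref{uneven}, $\Lambda\le2^kL^{3/4}\le L$. By lemma~\ref{balance}(b), the cost of equilibria with $\max_Xu>1$ is bounded away from zero, while $W(g)\to0$. So it suffices to consider equilibria with $u\le1$ on $X$.

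Let $\eta$ be the continuous function of $\ln|x|$ that rises linearly from $0$ to $1$ on $[0,J]$, equals $1$ on $[J,2J]$, falls linearly to $0$ on $[2J,3J]$, and vanishes elsewhere. Take $\xi(x)=\eta(x)x$. Then $f\xi$ is Lipschitz. For $1<|x|<e^{3J}$ we have $\dv(fx)=-f$, so
$$\dv(f\xi)=(x\cdot\nabla\eta-\eta)f .$$
Moreover,
\begin{equation}\label{split}
(\xi(x)-\xi(z))\cdot e=\eta(x)\,d+(\eta(x)-\eta(z))\,z\cdot e .
\end{equation}
Substitute both into~\eqref{bal}. The terms $\eta d$ cancel, and we are left with
\begin{equation}\label{poho}
\int\eta\,p\,d\mu=\int u\,(x\cdot\nabla\eta)\,d\mu+\int(\eta(x)-\eta(z))\,z\cdot e\,d\mu .
\end{equation}
Here $|x\cdot\nabla\eta|\le1/J$ and
$$|\eta(x)-\eta(z)|\le\frac{|\ln\langle x\rangle-\ln\langle z\rangle|}J\le\frac{d}{J\min(\langle x\rangle,\langle z\rangle)} .$$
Also $|z|\le2\min(\langle x\rangle,\langle z\rangle)$, because $d\le1$. So the right side of~\eqref{poho} is at most $3C/J$.

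Let $A=\{J+1\le\ln|x|\le2J-1\}$, and let $n'$ be the number of communities that meet $A$ in positive measure. Each has diameter at most $2$, so it lies in $\{\eta=1\}$ and contributes $g$ to the left side of~\eqref{poho}. Hence $n'Jg\le3C$.

Restrict these communities to $A$. This gives a configuration for the population $f\mathbf 1_A$ whose total cost, \emph{at fixed cost $Jg$}, is at most $C+n'Jg\le4C$. Now
$$\int_Af^{k/(k+1)}dx=\sigma_k(J-2),\qquad\int_Xf^{k/(k+1)}dx\le\sigma_k(3J+1).$$
Applying~\eqref{opt} to both populations, we conclude that
$$\liminf_{g\to0}R(g)\ge\frac14\cdot\frac{J-2}{3J+1}\,J^{1/(k+1)}\ge\frac{J^{1/(k+1)}}{16}\ge\frac{(\ln L)^{1/(k+1)}}{50}.$$
The last step uses $(4(k+1))^{1/(k+1)}\le\sqrt8$.
\end{proof}

\begin{proof}[\bf Proof of theorem \ref{core}]
Let $B$ be the unit ball. Fix $\tau\in(0,\frac13)$ with
\begin{equation}\label{tau}
\big(3(k+2)\operatorname{vol}B+2\big)\tau<\min(1,\sigma_k)/56 .
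\end{equation}
Choose points $y_1,\dots,y_M$ in the interior of $B$ such that every point of $B$ is within $\tau$ of one of them. These choices depend only on $k$.

Put $J=\ln L/(k+2)$, $g=1/J$ and $X=B(0,e^J)$. Let $f=f_0+h$, where $f_0=\langle x\rangle^{-(k+1)}$ on $X$. The function $h$ is a sum of $M$ nonnegative continuous radial bumps centered at the $y_l$, each of radius $1/J$, mass $\tau/M$ and height $O(J^k)$. For large $L$ the bumps are disjoint and lie in $B$, and~\eqref{uneven} gives $\Lambda=O(J^ke^{(k+1)J})\le L$.

\begin{claim}\label{high}
For large $L$, every equilibrium has $\max_Bu>3\tau$.
\end{claim}

\begin{proof}[Proof of claim \ref{high}]
Suppose that $u\le3\tau$ on $B$. Let $\eta=(1-\ln\langle x\rangle/J)_+$ and $\xi=\eta x$. The field $\xi$ is $2$-Lipschitz. The divergence of $f_0\xi$ is $k$ on $B$ and $-(\eta+1/J)f_0$ on $X\setminus B$. All programs lie in the convex set $X$, so $\eta(x)-\eta(z)=J^{-1}\ln(\langle z\rangle/\langle x\rangle)$.

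In~\eqref{bal}, integrate the $f_0$ part of the left side by parts, use $\nabla u=e$ in its $h$ part, and apply~\eqref{split} outside $B$. This gives
\begin{equation}\label{poho2}
\int_{X\setminus B}\Big(\eta p+\frac EJ\Big)f_0\,dx=\int_B\big(ku+(\xi(x)-\xi(z))\cdot e\big)dx-\int_B\xi(z)\cdot e\;h\,dx,
\end{equation}
where $E=u-(z\cdot e)\ln(\langle z\rangle/|x|)$. On $B$ we have $d\le u\le3\tau$ and $|z|\le2$. So the right side of~\eqref{poho2} is at most the left side of~\eqref{tau}.

Next let $x\in X\setminus B$ and $t=\langle z\rangle/|x|$. If $t>1$, then $|z|>|x|$ and $z\cdot e<0$, so $E\ge d\ge(t-1)|x|$. If $t\le1$, then $E\ge(1-t+t\ln t)|x|$. Thus $E\ge0$ always, and $E\ge|x|/8$ unless $\frac12\le t\le2$.

Consider the disjoint shells $\{3l-1\le\ln|x|<3l+2\}$ for integers $l\ge1$ with $3l+2\le J/2$. For large $J$ there are at least $J/7$ of them. We show that each accounts for at least $\min(1,\sigma_k)/(8J)$ on the left side of~\eqref{poho2}.

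If a shell contains no program, then $E\ge|x|/8$ on $\{3l\le\ln|x|<3l+1\}$. The integral of $Ef_0/J$ over this set is at least $\sigma_k/(8J)$.

If it contains a program $z_i$, then $|z_i|>2$, so $S_i$ has no members in $B$. By the Lipschitz property, $p_i\le u(z_i)\le1+e^{J/2}$. Hence $m_i\ge1/(J(1+e^{J/2}))$. The population beyond radius $e^{3J/4}$ has mass at most $\sigma_ke^{-3J/4}$, which is below $m_i/2$ for large $J$. So $\eta\ge\frac14$ on at least half of $S_i$, and $\int_{S_i}\eta pf_0\,dx\ge g/8=1/(8J)$.

The left side of~\eqref{poho2} is therefore at least $\min(1,\sigma_k)/56$, contradicting~\eqref{tau}.
\end{proof}

By the claim, $u(y_l)>2\tau$ for some $l$. So for large $J$ every agent in $S=B(y_l,1/J)$ bears at least $\tau$. This group has mass at least $\tau/M$, and by symmetry its median is $y_l$. After secession each member bears at most $(1+M/\tau)/J$. Each cost is divided by at least $\tau J/(1+M/\tau)=c_k\ln L$.
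\end{proof}

\begin{proof}[\bf Proof of theorem \ref{stable}]
Let $J=\lfloor\frac13\ln L\rfloor$, $g=1/J$, $\ell=1/100$ and $H=\ell^2/(3g)$. On $[1,e^J]$ put $f=x^{-2}$. On the \emph{chain} $[1-J^2,1]$ let $f$ be the restriction of a continuous $\ell$-periodic function with the following properties. Its mass per period is $\ell$, its values lie in $[e^{-2J},H]$, and $f(1)=1$. It equals $H$ on one closed interval per period, the \emph{plateau}, which carries all but at most $J^{-4}$ of the mass of the period. For large $J$ such a function exists, and $\Lambda\le2He^{2J}\le L$.

One community per period, with its program on the plateau, costs at most $g+\ell^2/H+\ell J^{-4}\le5g$. One community for $[1,e^J]$ costs at most $g+J$. Hence $W(g)=O(J)$. It suffices to prove that $C\ge J^2/500$ in every strongly stable equilibrium.

In such an equilibrium no two communities share a cell, since any small group would gain by moving from one to the other. So the communities are the cells of lemma~\ref{cells}, intersected with $X$. Let $[a_0,a_1]$ be the one with $a_0<1\le a_1$.

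\begin{claim}\label{edge}
$u(a_0)\ge2\ell$.
\end{claim}

\begin{proof}[Proof of claim \ref{edge}]
Otherwise the program $z$ and tax $p$ of this community satisfy $z-a_0<0.02$ and $p<0.02$. So $z<1.02$, and each half of the community has mass at most $0.02$. The interval $[z,z+0.1]$ has larger mass, so $a_1-z<0.1$. Thus $a_1<1.12$ and $u(a_1)/a_1<\frac12$.

By~\eqref{toy}, fewer than $J/2$ communities lie to the right of $a_1$. Each such community $[a,b]$ has its median at distance $a(b-a)/(b+a)$ from $a$. Hence $(b-a)/(b+a)\le u(a)/a<\frac12$, that is, $b<3a$. This gives $e^J\le1.12\cdot3^{J/2}$, which is false.
\end{proof}

Suppose a community inside the chain has mass $m\le\ell/3$. It cannot contain a plateau. If it meets one, it has a border on that plateau. The outsiders within distance $t$ of this border have mass $Ht+o(t)$. At the current taxes each would lose at most $2t$ by joining, and together they would lower the tax by $gHt/m^2+o(t)\ge3t+o(t)$. This contradicts strong stability. So the community meets no plateau, and $m\le J^{-4}$. Then its tax is at least $J^3$, so $u\ge J^3-J^2$ on the chain and we are done.

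We may therefore assume that $m>\ell/3$ for every community $[a,b]$ inside the chain. Equivalently,
$$\beta:=\frac1H-\frac g{m\ell}>0 .$$
Put $u_0=\ell+g/(2\ell)$, and note that $g/m-g/(2\ell)=(\ell-m/2)\,g/(m\ell)$. Every interval of length $\ell$ has mass $\ell$ under the periodic density, and $f\le H$. Each half of the community has mass $m/2$, so there are two cases.
\begin{itemize}
\item If $m<2\ell$, each half has length at most $\ell-(\ell-m/2)/H$. Then $u(a)$ and $u(b)$ are both at most $u_0-\beta(\ell-m/2)<u_0$.
\item If $m\ge2\ell$, each half has length at least $\ell+(m/2-\ell)/H$. Then $u(a)$ and $u(b)$ are both at least $u_0+\beta(m/2-\ell)\ge u_0$.
\end{itemize}
By claim~\ref{edge}, $u(a_0)\ge u_0$ for large $J$. Moving left from $a_0$ one community at a time, we see that the second case always holds.

At most mass $\ell$ of the chain lies within $\ell/2$ of any program. So at least half of each community inside the chain, and all but mass $\ell$ of $[a_0,1]$, bears a distance cost of at least $\ell/2$. Therefore $C\ge\frac\ell2(J^2/2-\ell)\ge J^2/500$.
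\end{proof}

\begin{proof}[\bf Proof of remark \ref{commit}]
Let the given configuration be $(S_i,z_i)$, with masses $m_i$ and $D_i=D(S_i,z_i)$. Put $P_i=3(g+D_i)/m_i$. With the programs fixed, minimize
$$G(q)=\int\min_i(|x-z_i|+q_i)\,d\mu+g\sum_i\ln\frac{P_i}{q_i}$$
over $q_i\in(0,P_i]$, and let $u$ be the integrand at a minimizer. As in theorem~\ref{exist}, a label with $q_i<P_i$ attracts mass exactly $g/q_i$.

Suppose a label with $q_i=P_i$ is best for some agent. Then $u(z_i)=P_i$, and lowering $q_i$ yields~\eqref{entry} with $z=z_i$ and $P=P_i$. The last paragraph of the proof of claim~\ref{slack}, applied to $(S_i,z_i)$, gives a contradiction. So the labels with $q_i<P_i$ form a configuration that satisfies free mobility. Comparing with the choice $q_i=g/m_i$, we see that its cost is at most
$$\sum_i\Big(D_i+g+g\ln\big(3(1+D_i/g)\big)\Big)\le\sum_i(2D_i+3g)\le3C .$$
\end{proof}

\end{document}
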